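# Lazy Bandit Convex Optimization: Beyond Full Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Against adversarial convex losses, regret of order $\sqrt T$ is attainable from two function values per round. It is also attainable when every change of decision is charged, provided the whole loss function is revealed. When both restrictions apply, the best known rate is $T^{2/3}$, even in dimension one. We show that the correct rate is $\sqrt T$. For bounded convex losses in dimension $d$, an oblivious adversary and a cost $\lambda$ per change of the queried pair, the minimax regret is $O(d^{5/2}\sqrt{(1+\lambda)T}\log(dT))$. The dependence on $T$ and $\lambda$ is optimal up to the logarithm, and one noisy comparison bit per round suffices. Our main tool is the budget check used in conservative bandits. With a random budget, the loss that the check saves pays for the second moment of the learner's estimates. The same tool gives a bound for linear losses, and an efficient algorithm with the optimal regret $\Theta(\min\{T,\sqrt{(1+\lambda)KT}\})$ for $K$-armed utility-based dueling bandits. The convex and linear bounds are information-theoretic.

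**Keywords:** Switching Costs, Bandit Convex Optimization, Two-Point Feedback, Dueling Bandits, Conservative Bandits

## 1 Introduction

In bandit convex optimization, a learner chooses points in a convex set and sees a changing loss function only at those points. Agarwal et al. (2010) introduced the *two-point* model, where the learner queries a pair of points in each round and pays their average loss. In this model, gradient descent with random finite differences has regret of order $\sqrt T$ (Agarwal et al., 2010; Shamir, 2017). The model describes, for instance, an A/B test with two deployed configurations.

These algorithms deploy a new pair in every round, which is unrealistic when deployment is costly. With full information, charging for each change leaves the $\sqrt T$ rate intact (Kalai and Vempala, 2005; Anava et al., 2015; Sherman and Koren, 2021). With one function value per round, the rate becomes $\tilde\Theta(T^{2/3})$ already for two arms (Dekel et al., 2014). To our knowledge, it has remained open which of these rates holds for convex losses with two-point feedback.

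Holding a pair fixed over blocks of rounds gives $T^{2/3}$ (Arora et al., 2012). Faster rates are known for finite action sets, when two arms can be held at once (Shi et al., 2022) and under tournament feedback graphs (Cesa-Bianchi et al., 2026). Neither result answers the question. Discretizing a Lipschitz loss and applying a $\sqrt{KT}$ bound gives $T^{(d+1)/(d+2)}\ge T^{2/3}$. The tournament condition fails because two disjoint pairs do not observe each other's losses.

We use a budget check like the one in the conservative algorithm of Deb et al. (2024). That algorithm keeps no confidence sets. It explores while one running sum stays within a budget and otherwise plays a baseline, and its analysis charges the baseline rounds to a squared estimation error. Our accounting runs the other way. When the baseline and the budget are drawn at random, the baseline rounds *save* an amount proportional to the second moment of an estimate, up to an additive constant. The principle that reacting to comparisons can pay for estimation variance is due to Cesa-Bianchi et al. (2026). The budget check realizes it with one switch, from noisy bits and for any pair of points, which lets us treat continuous action sets. Appendix A discusses earlier work further.

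Our contributions are as follows.

1. **Reduction to testing.** For a general loss class, we bound the regret with switching costs in terms of a static property of the class (Theorem 3.1).
2. **Finitely many arms.** We give an efficient algorithm and a matching lower bound, which determine the minimax regret up to a universal constant for all $K$, $T$ and $\lambda$ (Theorem 4.1).
3. **Convex losses.** We improve the rate from $T^{2/3}$ to $\sqrt T\log T$, with polynomial dependence on $d$ and no smoothness or Lipschitz assumption (Theorem 5.1).
4. **Linear losses.** For $N$ actions in $\mathbb R^d$, we obtain regret $O(\sqrt{(1+\lambda)dT\log N\log T})$ (Theorem 5.2).

## 2 Problem Formulation

**Protocol:** Let $\mathcal X$ be an action set and $\mathcal F$ a known class of functions $\mathcal X\to[0,1]$. An oblivious adversary fixes $f_1,\dots,f_T\in\mathcal F$. In round $t$ the learner plays a pair $(X_t,X_t')\in\mathcal X^2$, whose entries may coincide.

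**Feedback:** Under *two-point feedback*, the learner observes $f_t(X_t)$ and $f_t(X'_t)$. Under *comparison feedback*, it observes only a fresh random bit $Y_t\in\{-1,1\}$ with mean $f_t(X_t)-f_t(X'_t)$. We say that $X_t$ *loses* the comparison if $Y_t=1$, and that $X'_t$ loses it otherwise.

The bit can be simulated from the two values. We prove all upper bounds for comparison feedback and all lower bounds for two-point feedback, so each theorem holds in both models.

**Definition 2.1 (Regret).** Let $S_T$ be the number of rounds $t\ge2$ with $(X_t,X'_t)\ne(X_{t-1},X'_{t-1})$. For $\lambda\ge0$, the regret of a policy is
$$
\mathtt{Reg}_\lambda(T)=\sup_{f_1,\dots,f_T\in\mathcal F}\left\{\mathbb E\Big[\sum_{t=1}^T\frac{f_t(X_t)+f_t(X'_t)}2+\lambda S_T\Big]-\inf_{x\in\mathcal X}\sum_{t=1}^Tf_t(x)\right\}.
$$
Its infimum over policies is $\mathtt{Reg}^*_\lambda(T)$.

Every change costs $\lambda$, however short the move. A policy that never switches has regret at most $T$.

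**Remark 2.1 (Linear link).** The mean of $Y_t$ has to be linear in the loss difference. Suppose it were an odd, strictly increasing function $\varphi$ of the difference, with $\varphi(u)/u\ne\varphi(v)/v$ for some $u,v>0$. On two arms, draw the difference i.i.d. from $\{u,-v\}$ so that $\varphi$ has mean zero. The difference itself then has nonzero mean. This instance and its mirror image both produce fair bits, so the regret is linear even for $\lambda=0$.

## 3 Reduction to Testing with a Budget Check

We divide time into blocks of $B$ rounds. After the last complete block, the learner keeps its pair fixed. Within a block it runs Algorithm 1, which compares a point $x$ with an anchor $o$ for $n\le B$ rounds.

> **Algorithm 1:** $\mathtt{Probe}(x,o,n)$
>
> 1. Draw a *window* of $n$ cyclically consecutive rounds of the block, with a uniformly random start. Outside the window, play $(o,o)$.
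> 2. Toss a fair coin.
> 3. **Heads (measure).** Play $(x,o)$ throughout the window. Return the average $Z$ of the $n$ bits.
> 4. **Tails (guard).** Choose one of $x,o$ uniformly as the *baseline*, and call the other the *candidate*. Draw a budget $U$ uniformly from $\{1,\dots,n\}$. In each round of the window:
>    - if the candidate has lost fewer than $U$ comparisons so far in this window, play $(x,o)$;
>    - otherwise, play the baseline in both positions.

The pair can change only at the start of the block, at the two ends of the window, and when the budget runs out. A block therefore contains at most four switches. Only measuring probes return an estimate, so the budget check introduces no bias.

The reduction uses one regularity assumption and one structural property.

**Assumption 1 (Loss class).** $\mathcal X$ is a compact metric space. $\mathcal F$ is a convex set of continuous functions and is compact in the supremum norm. There is a set $\mathcal N\subseteq\mathcal X$ of at most $N$ points, where $N\ge3$, with $\min_{\mathcal N}f\le\min_{\mathcal X}f+\epsilon$ for all $f\in\mathcal F$.

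**Definition 3.1 (Testability).** Let $V,J\ge1$. The class $\mathcal F$ is *$(V,J,\epsilon)$-testable* if the following holds for every $f\in\mathcal F$ and every minimizer $o$ of $f$. There are levels $c_1,\dots,c_J\in[0,1]$ and distributions $\rho_j$ on $\{x:f(x)-f(o)\le c_j\}$ such that, for each $g\in\mathcal F$ with $r:=g(o)-\min g>\epsilon$, some $j$ satisfies
$$
\mathbb E_{x\sim\rho_j}\min\Big\{1,\frac{h(x)^2}{\max\{r,c_j\}^2}\Big\}\ge\frac1V,
\qquad h(x):=[g(x)-g(o)]-[f(x)-f(o)].\tag{1}
$$

In words, if $o$ is a poor action under $g$, then one of $J$ fixed experiments distinguishes $g$ from $f$. The signal is measured against both the regret $r$ and the cost $c_j$ of the experiment.

**Theorem 3.1 (Regret bound for testable classes).** *Suppose Assumption 1 holds and $\mathcal F$ is $(V,J,\epsilon)$-testable. Let $\Gamma=VJ\log N$. For every integer $B\ge1$, some policy satisfies $S_T\le4T/B$ surely and*
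$$
\mathtt{Reg}_0(T)\le2\epsilon T+\frac TB+201\,\Gamma B.\tag{2}
$$
*Consequently, $\mathtt{Reg}^*_\lambda(T)\le2\epsilon T+86\sqrt{(1+\lambda)\Gamma T}$ for all $\lambda\ge0$.*

**Remark 3.1 (Comparison with mini-batching).** Ordinary mini-batching turns regret $\sqrt{\Gamma T}$ into $\sqrt{\Gamma TB}$, which leads to $T^{2/3}$. In (2), the price of long blocks is $\Gamma B$ and does not grow with $T$.

*Proof of Theorem 3.1.* There are five steps. The four lemmas are proved in Appendix B.

**1. Saving from the budget check.** Let $F$ be the average of the loss functions in a block.

**Lemma 3.1.** *Fix the losses. A measuring probe has $\mathbb EZ=F(x)-F(o)$. The expected loss of $\mathtt{Probe}(x,o,n)$ over the block, without switching costs, equals*
$$
BF(o)+\frac n2\big(F(x)-F(o)\big)-\frac n{16}\,\mathbb EZ^2+\frac1{16},
$$
*where $\mathbb EZ^2$ refers to a measuring probe.*

**2. Passing to a prior.** Let $\Pi$ be the set of policies with $S_T\le4T/B$ surely. The *Bayesian regret* of a policy is its regret without switching costs, averaged over a prior on loss sequences.

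**Lemma 3.2.** *Suppose that for every finitely supported prior on $\mathcal F^T$, some policy in $\Pi$ has Bayesian regret at most $R$. Then for every $\delta>0$, some policy in $\Pi$ has $\mathtt{Reg}_0(T)\le R+\delta$.*

Fix such a prior, and let $A$ minimize $\sum_tf_t$ over $\mathcal N$. Applying Assumption 1 to $\frac1T\sum_tf_t$ shows that using $A$ as the comparator changes the regret by at most $\epsilon T$.

**3. Choosing the probe.** Condition on the history before a block, and define
$$
q(a)=\mathbb P(A=a),\qquad f=\mathbb EF,\qquad g_a=\mathbb E[F\mid A=a]\quad\text{when }q(a)>0.
$$
These functions lie in $\mathcal F$ by convexity. Let $o$ minimize $f$, and take $c_j,\rho_j$ from Definition 3.1. Write $r_a,h_a$ for the quantities $r,h$ associated with $g_a$.

Assign each $a$ with $r_a>\epsilon$ to one index $j$ satisfying (1). Let $G_j$ be the set assigned to $j$, and put
$$
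Q_j=q(G_j),\qquad m_a=\max\{r_a,c_j\}\quad\text{for }a\in G_j.
$$
We omit indices with $Q_j=0$ from now on. Only finitely many instances of (1) are used, so by Carathéodory's theorem we may take each $\rho_j$ to be finitely supported.

The saving in Lemma 3.1 is an unweighted second moment. The next lemma changes the sampling density so that the estimation error has the same form.

**Lemma 3.3.** *For each $j$ there are a distribution $\mu_j$ on the support of $\rho_j$ and functions $(\chi_a)_{a\in G_j}$ such that*
$$
\mathbb E_{\mu_j}[\chi_ah_a]\ge m_a,\qquad|\chi_a|\le2V,\qquad\sum_{a\in G_j}q(a)\chi_a(x)^2\le VQ_j\quad\text{for all }x.
$$

Set
$$
\pi_j=\frac12\Big(Q_j+\frac1J\Big),\qquad n_j=\Big\lceil\frac{BQ_j}{2\pi_j}\Big\rceil\in\{1,\dots,B\}.
$$
Note that $\sum_j\pi_j\le1$. With probability $\pi_j$, the learner draws $x\sim\mu_j$ and runs $\mathtt{Probe}(x,o,n_j)$. With the remaining probability, it plays $(o,o)$ for the whole block. If a block starts from a history that is impossible under the prior, the learner stops switching. This policy belongs to $\Pi$ and has finitely many possible histories.

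**4. Regret of one block.** Let $I$ be the mutual information between $A$ and everything the learner draws or observes in the block, given the realized history before it.

**Lemma 3.4.** *The conditional expected regret of the block against $A$ is at most $\epsilon B+\frac9{16}+200\,VJB\,I$.*

**5. Summing over blocks.** By the chain rule, the expected values of $I$ sum to at most $\log N$. The leftover rounds cost at most $B\le\Gamma B$. Hence the Bayesian regret is at most $2\epsilon T+\frac{9T}{16B}+201\Gamma B$, and Lemma 3.2 gives (2).

Now let $b=\frac17\sqrt{(1+\lambda)T/\Gamma}$. If $b\ge1$, take $B=\lceil b\rceil\le2b$ and add the switching cost $4\lambda T/B$ to (2). The result is at most $2\epsilon T+(28+58)\sqrt{(1+\lambda)\Gamma T}$. If $b<1$, then $T\le7\sqrt{\Gamma T}$, and never switching suffices. ∎

**Remark 3.2 (Short windows).** A group with small posterior mass $Q_j$ can be given only a small share of the time. We shorten its window and keep its probability $\pi_j$ above $1/(2J)$. Its cost and its saving then both scale with $Q_j$, while it is still tested often.

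## 4 Optimal Regret Bound with Finitely Many Arms

Let $\mathcal X=\{1,\dots,K\}$ and $\mathcal F=[0,1]^K$. With comparison feedback, this is the adversarial utility-based dueling bandit. Here we combine the probe with Tsallis-entropy regularization (Audibert and Bubeck, 2009; Zimmert and Seldin, 2021) to obtain an explicit algorithm.

> **Algorithm 2:** $\mathtt{Guarded\text{-}INF}$
>
> **Input:** block length $B$. Set $\eta=1/(256B\sqrt K)$ and $\Phi(q)=-\frac2\eta\sum_a\sqrt{q_a}$.
>
> For each block $k=1,\dots,\lfloor T/B\rfloor$:
>
> 1. Let $q$ minimize $\langle q,\sum_{l<k}\hat L_l\rangle+\Phi(q)$ over the probability simplex.
> 2. Set $\pi_a=\frac12\big(q_a+\sqrt{q_a}/\sum_{a'}\sqrt{q_{a'}}\big)$ and $n_a=\lceil Bq_a/(2\pi_a)\rceil$.
> 3. Draw $o\sim q$ and $x\sim\pi$ independently, and run $\mathtt{Probe}(x,o,n_x)$.
> 4. If the probe measured, set $\hat L_{k,a}=2BZ\,\mathbf 1\{a=x\}/\pi_a$. Otherwise set $\hat L_k=0$.

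**Theorem 4.1 (Minimax regret for $K$ arms).** *Algorithm 2 satisfies $S_T\le4T/B$ and $\mathtt{Reg}_0(T)\le T/B+513KB$. For all $K\ge2$, $T\ge1$ and $\lambda\ge0$,*
$$
\frac1{130}\min\{T,\sqrt{(1+\lambda)KT}\}\le\mathtt{Reg}^*_\lambda(T)\le129\min\{T,\sqrt{(1+\lambda)KT}\}.
$$

**Remark 4.1 (Unit switching costs).** Passing from $\lambda=0$ to $\lambda=1$ changes the minimax regret of dueling bandits by only a constant factor. For ordinary bandits, it changes $\sqrt{KT}$ to $\tilde\Theta(K^{1/3}T^{2/3})$.

The proof is in Appendix C.

## 5 Convex and Linear Losses

To apply Theorem 3.1 to convex losses, we need the following geometric fact.

**Lemma 5.1 (Convex functions are testable).** *Let $\mathcal X\subset\mathbb R^d$ be a convex body and $\epsilon\in(0,1]$. Every class of continuous convex functions $\mathcal X\to[0,1]$ is $(V,J,\epsilon)$-testable with $V=3\cdot10^6d^3$ and $J\le2+2d\log(40d/\epsilon)$.*

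The proof adapts the construction of Lattimore (2020), who uses a fine grid of sublevel sets and compares points along rays from the minimizer of $g$. We need the truncated form (1), so we give a complete argument.

**Theorem 5.1 (Minimax regret for convex losses).** *Let the losses be arbitrary convex functions from a convex body $\mathcal K\subset\mathbb R^d$ to $[0,1]$. There is a universal constant $C_0$ such that, for all $T\ge2$ and $\lambda\ge0$,*
$$
\frac1{130}\min\{T,\sqrt{(1+\lambda)T}\}\le\mathtt{Reg}^*_\lambda(T)\le C_0\,d^{5/2}\sqrt{(1+\lambda)T}\,\log(dT).
$$
*Moreover, for every $1\le S\le T$, some policy switches at most $S$ times and has*
$$
\mathtt{Reg}_0(T)=O\Big(d^{5/2}\sqrt T\log(dT)+d^5\log^2(dT)\,\frac TS\Big).
$$

**Remark 5.1 (Comparison with known rates).** For $\lambda=1$, the upper bound has the same form as the one Lattimore (2020) proved for one-point feedback with free switching. The term $T/S$ matches the full-information trade-off of Sherman and Koren (2021) in its dependence on $T$ and $S$, up to logarithms. Mini-batching gives $T/\sqrt S$.

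**Theorem 5.2 (Regret bound for linear losses).** *Let $\mathcal X\subset\mathbb R^d$ have $N\ge3$ points, and let $\mathcal F$ consist of the affine functions that map $\mathcal X$ into $[0,1]$. For $T\ge2$,*
$$
\mathtt{Reg}^*_\lambda(T)=O\big(\sqrt{(1+\lambda)\,d\,T\log N\log T}\big).
$$

All three statements are proved in Appendix D.

## 6 Conclusion

For adversarial convex losses, one noisy comparison per round is enough to keep the $\sqrt T$ rate under switching costs, up to a logarithm. The proof turns a conservative budget check into a negative term in the regret. For finitely many arms, the resulting algorithm is efficient and optimal in every parameter. For convex losses two questions remain. Our policy comes from a minimax argument and is not computationally efficient, and we do not determine the optimal dependence on $d$.

## Appendix A: Related Works

**Switching Costs.** Low-switching algorithms for experts were developed by Kalai and Vempala (2005), Geulen et al. (2010) and Altschuler and Talwar (2018). Using a random threshold to follow a slowly changing probability with few switches is a standard device from this literature. The algorithms of Anava et al. (2015) and Sherman and Koren (2021) handle convex losses using the full loss functions. For bandits, Dekel et al. (2014) proved the $\tilde\Omega(T^{2/3})$ lower bound, and Gan (2026) determined the logarithmic factor.

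**Switching Costs with Side Observations.** Shi et al. (2022) obtain $O(\sqrt T)$ regret on finitely many arms when the learner holds two arms, sees both losses and chooses which one to pay. Theorem 4.1 needs only a noisy comparison and charges the average loss. The closest work in technique is Cesa-Bianchi et al. (2026), who classify all feedback graphs under switching costs. For apple tasting, they end each probe according to a cumulative comparison. For tournaments, they tilt a lazy Markov chain at random time scales so that the loss saved offsets the estimation variance. We use the same cancellation. The one-switch identity, the reduction to testing and the resulting bounds for structured classes are the contributions of this paper.

**Convex and Dueling Bandits.** Trading regret against mutual information is the method of Russo and Van Roy (2016). Bubeck et al. (2015), Bubeck and Eldan (2016) and Lattimore (2020) combined it with minimax duality for convex losses, and we follow that route. Utility-based dueling bandits without switching costs were studied by Ailon et al. (2014), Gajane et al. (2015) and Zimmert and Seldin (2021).

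**Conservative Bandits.** Falling back to a baseline when a cumulative budget runs out was proposed by Wu et al. (2016) and extended to linear models by Kazerouni et al. (2017). Deb et al. (2024) treated general function classes by analyzing this check through squared regression error. Algorithm 1 uses a budget check similar to theirs. We do not use their theorems.

## Appendix B: Proof of Regret Bound for Testable Classes

*Proof of Lemma 3.1.* Each round belongs to the window with probability $n/B$. This gives $\mathbb EZ=F(x)-F(o)$, and shows that a measuring probe has expected loss $BF(o)+\frac n2(F(x)-F(o))$.

Fix the window. Let $\Delta_1,\dots,\Delta_n$ be the values of $f_t(x)-f_t(o)$ on it in chronological order, and let $D_i=\sum_{l\le i}\Delta_l$. Let $Y_1,\dots,Y_n$ be the independent bits that holding $(x,o)$ would produce. A guarded probe sees an initial segment of them. Set $\xi=1$ if the candidate is $x$, and $\xi=-1$ otherwise.

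The baseline is played in the $i$-th round of the window exactly when $U\le\sum_{l<i}(1+\xi Y_l)/2$. Given $\xi$, this has probability
$$
\frac{i-1+\xi D_{i-1}}{2n}.
$$
Playing the baseline in place of $(x,o)$ changes the loss by $-\xi\Delta_i/2$. Averaging over $\xi$ and summing over $i$, guarding changes the expected loss by
$$
-\frac1{4n}\sum_{i=1}^n\Delta_iD_{i-1}=-\frac1{4n}\sum_{l<i}\Delta_l\Delta_i.
$$
For the same window,
$$
n^2\,\mathbb EZ^2=\mathbb E\Big(\sum_iY_i\Big)^2=n+2\sum_{l<i}\Delta_l\Delta_i.
$$
The change therefore equals $-(n\,\mathbb EZ^2-1)/8$. Average over the window and multiply by the probability $1/2$ of guarding. ∎

*Proof of Lemma 3.2.* Suppose each $f_t$ is changed by at most $\theta$ in the supremum norm. The conditional probability of each bit changes by at most $\theta$, so the law of the trajectory changes by at most $T\theta$ in total variation. The regret of any policy thus changes by at most $(T^2+2T)\theta$.

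Choose $\theta$ to make this at most $\delta/2$, and let $\mathcal G$ be a finite $\theta$-net of $\mathcal F^T$. Since $\Pi$ is closed under finite mixtures, its regret vectors form a bounded convex subset of $\mathbb R^{\mathcal G}$. Apply the minimax theorem to the closure of this set and the simplex of priors on $\mathcal G$. This yields a policy in $\Pi$ with regret at most $R+\delta/2$ on $\mathcal G$, and hence at most $R+\delta$ on $\mathcal F^T$. ∎

*Proof of Lemma 3.3.* Let $\phi_a$ be $h_a/m_a$ clipped to $[-1,1]$. By (1), $v_a:=\mathbb E_{\rho_j}\phi_a^2\ge1/V$. Put $\psi_a=\phi_a/v_a$. Since $\phi_ah_a\ge m_a\phi_a^2$, we have
$$
\mathbb E_{\rho_j}[\psi_ah_a]\ge m_a,\qquad|\psi_a|\le V,\qquad\mathbb E_{\rho_j}\psi_a^2\le V.
$$
Define
$$
w=\frac1{VQ_j}\sum_{a\in G_j}q(a)\psi_a^2,\qquad\zeta=1+\mathbb E_{\rho_j}w\le2,\qquad\mu_j=\frac{1+w}\zeta\,\rho_j,\qquad\chi_a=\frac{\zeta\psi_a}{1+w}.
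$$
Then $\mathbb E_{\mu_j}[\chi_ah_a]=\mathbb E_{\rho_j}[\psi_ah_a]$ and $|\chi_a|\le2V$. Finally,
$$
\sum_{a\in G_j}q(a)\chi_a^2=VQ_j\,\frac{\zeta^2w}{(1+w)^2}\le VQ_j.\qquad∎
$$

*Proof of Lemma 3.4.* Let $P_j$ be the law of $(x,Z)$ given that index $j$ is chosen and the probe measures. Let $P_{j,a}$ be this law conditioned further on $A=a$. Write $\mathbb E_j$ and $\mathbb E_{j,a}$ for the corresponding expectations.

*Regret.* Since $f=\sum_aq(a)g_a$, playing $(o,o)$ throughout has expected regret
$$
B\sum_aq(a)\big(g_a(o)-g_a(a)\big)\le\epsilon B+B\sum_j\sum_{a\in G_j}q(a)r_a.
$$
By Lemma 3.1, averaged over the posterior, the probes add at most
$$
\sum_j\pi_j\Big(\frac{n_jc_j}2-\frac{n_j}{16}\mathbb E_jZ^2+\frac1{16}\Big).
$$
We have $BQ_j/2\le\pi_jn_j\le BQ_j/2+\pi_j$ and $c_j\le1$. Also $r_a+c_j/4\le\frac54m_a$ for $a\in G_j$. The regret of the block is therefore at most
$$
\epsilon B+\frac9{16}+\frac{5B}4\sum_j\sum_{a\in G_j}q(a)m_a-\frac B{32}\sum_jQ_j\,\mathbb E_jZ^2.\tag{3}
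$$

*Change of measure.* Fix $a\in G_j$. Under both $P_j$ and $P_{j,a}$, the point $x$ has law $\mu_j$. Lemma 3.1 gives $\mathbb E_{j,a}[Z\mid x]-\mathbb E_j[Z\mid x]=h_a(x)$.

Let $W=\chi_a(x)Z/(40V)$. Then $|W|\le1$, so $e^W\le1+W+W^2$. The Donsker–Varadhan inequality $\mathbb E_{j,a}W\le\mathrm{KL}(P_{j,a}\|P_j)+\log\mathbb E_je^W$ yields
$$
\frac{m_a}{40V}\le\mathbb E_{j,a}W-\mathbb E_jW\le\mathrm{KL}(P_{j,a}\|P_j)+\frac{\mathbb E_j[\chi_a(x)^2Z^2]}{(40V)^2}.
$$
Multiply by $40Vq(a)$, sum over $G_j$, and use the last property in Lemma 3.3:
$$
\sum_{a\in G_j}q(a)m_a\le40V\sum_{a\in G_j}q(a)\,\mathrm{KL}(P_{j,a}\|P_j)+\frac{Q_j}{40}\,\mathbb E_jZ^2.\tag{4}
$$

*Information.* The index and the coin are independent of $A$. By data processing and $\pi_j\ge1/(2J)$,
$$
I\ge\sum_j\frac{\pi_j}2\sum_aq(a)\,\mathrm{KL}(P_{j,a}\|P_j)\ge\frac1{4J}\sum_j\sum_{a\in G_j}q(a)\,\mathrm{KL}(P_{j,a}\|P_j).\tag{5}
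$$
Substitute (4) into (3). The second moments cancel because $\frac54\cdot\frac1{40}=\frac1{32}$. By (5), the remaining divergences contribute at most $200VJB\,I$. ∎

## Appendix C: Proof of Regret Bounds for Finitely Many Arms

*Proof of Theorem 4.1.*

**1. Regularized leader.** Let $q_k$ be the distribution in block $k$, and let $D_\Phi$ be the Bregman divergence of $\Phi$. For each arm $a^*$, the standard bound (Lattimore and Szepesvári, 2020, Chapter 28) is
$$
\sum_k\langle q_k-e_{a^*},\hat L_k\rangle\le\frac{2\sqrt K}\eta+\sum_k\sup_{p\ge0}\big\{\langle q_k-p,\hat L_k\rangle-D_\Phi(p,q_k)\big\}.\tag{6}
$$
Fix a block, condition on its past and drop the index $k$. Let $z_a=\eta\sqrt{q_a}\hat L_a$. Since $\pi_a\ge\sqrt{q_a}/(2\sqrt K)$, we have $|z_a|\le4\eta B\sqrt K\le1/2$.

With $p_a=q_as^2$, coordinate $a$ of the supremum equals
$$
\frac{\sqrt{q_a}}\eta\sup_{s\ge0}\big\{z_a(1-s^2)-(s-1)^2\big\}=\frac{\sqrt{q_a}}\eta\cdot\frac{z_a^2}{1+z_a}\le2\eta q_a^{3/2}\hat L_a^2.
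$$
Let $v_a=\mathbb E[Z^2\mid x=a,\text{ measure}]$. The expected supremum is at most
$$
4\eta B^2\sum_a\frac{q_a^{3/2}v_a}{\pi_a}\le8\eta B^2\sqrt K\sum_aq_av_a=\frac B{32}\sum_aq_av_a.\tag{7}
$$

**2. Cancellation.** By Lemma 3.1, $\mathbb E\hat L_a=B(F(a)-\langle q,F\rangle)$. The same lemma and $0\le\pi_an_a-Bq_a/2\le\pi_a$ show that the expected loss of the block is
$$
B\langle q,F\rangle+\sum_a\pi_an_a\Big(\frac{F(a)-\langle q,F\rangle}2-\frac{v_a}{16}\Big)+\frac1{16}
\le B\langle q,F\rangle+1-\frac B{32}\sum_aq_av_a.
$$
The last term cancels (7). Summing over blocks, applying (6) and adding the leftover rounds gives
$$
\mathtt{Reg}_0(T)\le\frac{2\sqrt K}\eta+\frac TB+B\le513KB+\frac TB.
$$

Let $b=\frac1{16}\sqrt{(1+\lambda)T/K}$. If $b\ge1$, then $B=\lceil b\rceil$ gives $\mathtt{Reg}_\lambda(T)\le129\sqrt{(1+\lambda)KT}$. Otherwise $T\le16\sqrt{KT}$. Together with $\mathtt{Reg}^*_\lambda(T)\le T$, this proves the upper bound.

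**3. Hard instances.** We stretch the construction of Auer et al. (2002) in time. Let
$$
\tau=\min\{T,\max\{1,\lfloor\lambda/2\rfloor\}\},\qquad M=\lfloor T/\tau\rfloor,\qquad\delta=\tfrac1{10}\min\{1,\sqrt{K/M}\}.
$$
The loss vector is constant on each of $M$ epochs of length $\tau$, and zero afterwards. Under $\mathbb P_i$, the entries of the $M$ vectors are independent Bernoulli variables, with mean $\frac12-\delta$ for arm $i$ and $\frac12$ for the others. Under $\mathbb P_0$, all means are $\frac12$.

Call a switch *inner* if it occurs within an epoch after its first round, and let $S'$ count these switches. They can occur only if $\tau\ge2$, in which case $\lambda\ge2\tau$. Compared with holding the first pair of an epoch, inner switches save at most $\tau$ loss in that epoch.

Let $N_i$ be half the number of appearances of arm $i$ in the first pairs of the epochs, so that $\sum_iN_i=M$. Each first pair is independent of the losses in its epoch. Hence
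$$
\mathtt{Reg}_\lambda(T)\ge\tau\,\mathbb E_i\big[\delta(M-N_i)+S'\big].\tag{8}
$$

**4. Indistinguishability.** Consider the modified policy that freezes its pair after $M$ inner switches, and let $\tilde N_i$ be its counts. Pathwise,
$$
\delta(M-\tilde N_i)\le\delta(M-N_i)+S',
$$
because the two policies agree unless $S'\ge M$.

The modified policy sees at most $4M$ distinct entries. Each entry of arm $i$ contributes at most $3\delta^2$ to the divergence between its observation laws under $\mathbb P_0$ and $\mathbb P_i$. These $K$ divergences therefore sum to at most $12M\delta^2$. By Pinsker's and Jensen's inequalities,
$$
\frac1K\sum_i\mathbb E_i\tilde N_i\le\frac MK+M\sqrt{\frac{6M\delta^2}K}\le\frac{3M}4.
$$
Averaging (8) over $i$ gives $\mathtt{Reg}_\lambda(T)\ge\frac1{40}\min\{\tau M,\tau\sqrt{KM}\}$. Finally, $\tau M\ge T/2$, and either $\tau=T$ or $\tau\ge(1+\lambda)/5$. The stated lower bound follows. ∎

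## Appendix D: Proof of Regret Bounds for Convex and Linear Losses

We write $|C|$ for volume and use three classical facts.

- **Brunn's theorem.** The $d$-th root of the volume of parallel $d$-dimensional sections of a compact convex set in $\mathbb R^{d+1}$ is concave wherever the section is nonempty.
- **Grünbaum's inequality (1960).** A half-space containing the centroid of a convex body $C$ contains at least volume $|C|/e$ of it.
- **Cone volumes.** Let $\nu$ be the outer unit normal of $C$, defined almost everywhere for surface measure $\sigma$. If each ray from a point $p$ meets a Borel set $P\subseteq\partial C$ at most once, then the cone with apex $p$ over $P$ has volume $\frac1d\int_P|\langle y-p,\nu(y)\rangle|\,d\sigma(y)$.

*Proof of Lemma 5.1.* Subtract constants so that $f(o)=g(o)=0$. Then $0\le f\le1$ and $h=g-f$.

**1. The distributions.** Let
$$
c_j=\min\Big\{1,\frac\epsilon{40d}\Big(1+\frac1d\Big)^{j-1}\Big\},\qquad C_j=\{x\in\mathcal X:f(x)\le c_j\}.
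$$
Let $J$ be the first index with $c_J=1$. It satisfies the stated bound, and $C_J=\mathcal X$. Convexity gives $o+\frac{c_j}{c_{j+1}}(C_{j+1}-o)\subseteq C_j$. Thus every $C_j$ is a convex body, and $|C_{j+1}|\le e|C_j|$.

Let $u_j$ be the uniform distribution on $C_j$. With $z_j$ the centroid of $C_j$, define a probability measure on $\partial C_j$ by
$$
\kappa_j(dy)=\frac{\langle y-z_j,\nu(y)\rangle}{d\,|C_j|}\,\sigma(dy).
$$
Set $\rho_j=(u_j+\kappa_j)/2$. These distributions depend only on $f$.

**2. Choice of level.** Let $a$ minimize $g$, so that $g(a)=-r<-\epsilon$. Put
$$
\Psi_j=\frac{|\operatorname{conv}(C_j\cup\{a\})|}{|C_j|}.
$$
Then $\Psi_J=1$ and $\Psi_{j+1}\ge\Psi_j/e$. Take the smallest $j$ with $\Psi_j\le6$. Either $j=1$ or $\Psi_j>6/e>2$.

Drop the index $j$, and set
$$
m=\max\{r,c\},\qquad E=\Big\{x\in C:|h(x)|\ge\frac m{120d}\Big\}.
$$
It suffices to prove $\rho(E)\ge1/(200d)$, since this gives (1) with $V=200\cdot120^2d^3\le3\cdot10^6d^3$.

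**3. Polar coordinates.** Let $\Omega$ be the set of unit vectors $\omega$ whose ray $\{a+t\omega:t\ge0\}$ meets the interior of $C$. Such a ray meets $C$ for $t\in[t_0(\omega),t_1(\omega)]$, where $t_0<t_1$. For $\Omega'\subseteq\Omega$, let $H(\Omega')=\frac1d\int_{\Omega'}t_0^d\,d\omega$. Then
$$
|C|=\frac1d\int_\Omega(t_1^d-t_0^d)\,d\omega,\qquad\Psi|C|=\frac1d\int_\Omega t_1^d\,d\omega,\qquad H(\Omega)\le5|C|.
$$

For $0\le s\le1/(2d)$, write $x_s=(1-s)x+sa$ and $L_s=\{x\in C:x_s\notin C\}$. Up to a null set, $L_s$ consists of the points of $C$ with $t<t_0/(1-s)$. Since $(1-s)^{-d}\le1+2sd$,
$$
\big|\{a+t\omega\in L_s:\omega\in\Omega'\}\big|\le2sd\,H(\Omega'),\qquad|L_s|\le10sd\,|C|.\tag{9}
$$

**4. The case $j=1$.** Take $s=1/(20d)$. Then $|C\setminus L_s|\ge|C|/2$ by (9). Also $c\le sr/2$ and $m=r$. For $x\in C\setminus L_s$, convexity of $g$ gives
$$
h(x_s)\le g(x_s)\le(1-s)g(x)-sr\le(1-s)h(x)-\frac{sr}2.
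$$
So $\max\{|h(x)|,|h(x_s)|\}\ge r/(80d)$, and one of $x,x_s$ lies in $E$. It follows that
$$
\frac{|C|}2\le|E|+(1-s)^{-d}|E|\le3|E|.
$$
Hence $\rho(E)\ge1/12$.

**5. The case $\Psi>2$: a layer of large volume.** Now $a\notin C$. Consider
$$
v(s)=\big|C\cap((1-s)C+sa)\big|=(1-s)^d\,|C\setminus L_s|=\frac1d\int_\Omega\big((1-s)^dt_1^d-t_0^d\big)_+\,d\omega.
$$
This is the volume of the section at height $s$ of the convex set
$$
(C\times[0,1])\cap\operatorname{conv}\big((C\times\{0\})\cup\{(a,1)\}\big).
$$
We have $v(0)=|C|$, and dominated convergence gives $v'(0+)=-d\,\Psi|C|$. By Brunn's theorem,
$$
v(s)\le(1-\Psi s)_+^d\,|C|\le(1-s)^{2d}|C|.
$$
At $s=1/(2d)$ this gives $|L_{1/(2d)}|\ge(1-e^{-1/2})|C|\ge|C|/3$. By (9), the layer
$$
\Lambda=L_{1/(2d)}\setminus L_{1/(60d)}
$$
has volume at least $|C|/6$.

**6. The case $\Psi>2$: locating the discrepancy.** Let $x=a+t\omega\in\Lambda$ with $\omega\in\Omega$, and let $y(\omega)=a+t_0\omega$ be the point where its ray enters $C$. The segment $[a,y)$ lies in $\mathcal X\setminus C$, so $f(y)=c$ by continuity. Moreover, $y=(1-\theta)x+\theta a$ with $\theta=1-t_0/t\ge1/(60d)$. Using $f(x)\le c$,
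$$
h(y)\le(1-\theta)g(x)-\theta r-c\le(1-\theta)h(x)-\theta(r+c).
$$
Thus $x\in E$ or $y(\omega)\in E$. With $\Omega'=\{\omega\in\Omega:y(\omega)\in E\}$, inequality (9) at $s=1/(2d)$ gives
$$
\frac{|C|}6\le|\Lambda|\le|E|+H(\Omega').\tag{10}
$$

It remains to bound $H(\Omega')$ in terms of $\kappa(E)$. Take an entry point $y$ with outer normal $\nu$, and let $w=\langle y-z,\nu\rangle>0$. The part of $C$ with $\langle x-z,\nu\rangle\ge0$ has volume at least $|C|/e$ and lies in a slab of width $w$. So some section of $C$ orthogonal to $\nu$ has $(d-1)$-dimensional volume at least $|C|/(ew)$.

The cone with apex $a$ over this section has height at least $\langle a-y,\nu\rangle\ge0$. It lies in $\operatorname{conv}(C\cup\{a\})$, whose volume is at most $6|C|$. Therefore
$$
\langle a-y,\nu\rangle\le6ed\,\langle y-z,\nu\rangle.
$$
By the formula for cone volumes,
$$
H(\Omega')=\frac1d\int_{y(\Omega')}\langle a-y,\nu(y)\rangle\,d\sigma(y)\le6ed\,|C|\,\kappa(E).
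$$
Now (10) gives $\frac16\le u(E)+6ed\,\kappa(E)\le12ed\,\rho(E)$. Hence $\rho(E)\ge1/(200d)$. ∎

*Proof of Theorem 5.1.*

**Upper bounds.** By John's theorem, after an affine change of coordinates we have $\mathbb B\subseteq\mathcal K\subseteq d\,\mathbb B$, where $\mathbb B$ is the unit ball. Restrict play to $\mathcal X=(1-1/T)\mathcal K$. Since $f_t((1-1/T)x)\le f_t(x)+1/T$, this increases the comparator's total loss by at most one. Since $\mathcal X+\mathbb B/T\subseteq\mathcal K$, every $f_t$ is $T$-Lipschitz on $\mathcal X$.

Let $\mathcal F$ be the class of convex $T$-Lipschitz functions $\mathcal X\to[0,1]$. It is convex, and it is compact by the Arzelà–Ascoli theorem. A $T^{-2}$-net of $\mathcal X$ verifies Assumption 1 with $\epsilon=1/T$ and $N=(3dT^2)^d$. By Lemma 5.1,
$$
\Gamma=VJ\log N=O\big(d^5\log^2(dT)\big).
$$
Theorem 3.1 gives the first upper bound. For the second, use (2) with $B=\lceil\max\{4T/S,\sqrt{T/\Gamma}\}\rceil$.

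**Lower bound.** Let $\ell$ be an affine map from $\mathcal K$ onto $[0,1]$. Turn each two-arm loss vector $(\beta_1,\beta_2)$ from Appendix C into the function $\beta_1\ell+\beta_2(1-\ell)$. A point $x$ then acts as a mixture of the two arms with weights $\ell(x)$ and $1-\ell(x)$. Define $N_1,N_2$ using these weights. There are only $2M\le4M$ random entries in total, so Steps 3 and 4 of Appendix C apply with $K=2$. ∎

*Proof of Theorem 5.2.* Assumption 1 holds with $\mathcal N=\mathcal X$ and $\epsilon=1/T$. Normalize so that $f(o)=g(o)=0$, which makes $h$ linear in $x-o$. Let $J=1+\lceil\log_2T\rceil$, $c_j=2^{1-j}$ and $C_j=\{f\le c_j\}$.

By the theorem of Kiefer and Wolfowitz (1960), there is a distribution $\rho_j$ on $C_j$ such that
$$
\max_{C_j}h^2\le d\,\mathbb E_{\rho_j}h^2
$$
for every function $h$ that is linear in $x-o$.

Let $a$ minimize $g$, let $j$ be the largest index with $a\in C_j$, and put $m=\max\{r,c_j\}$. If $j<J$, then $f(a)>c_j/2$. If $j=J$, then $r>\epsilon\ge c_j$. In both cases,
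$$
h_{\max}:=\max_{C_j}|h|\ge|h(a)|=r+f(a)\ge m/2.
$$
Hence $\min\{1,h^2/m^2\}\ge h^2/(4h_{\max}^2)$ on $C_j$, and (1) holds with $V=4d$. Theorem 3.1 completes the proof. ∎
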